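\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}

\title{Convex Optimization over Couplings: Accelerated Pass Complexity with Dominated Marginals and a Lower Bound with Free Marginals}
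\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial inexact Bregman proximal gradient methods can converge at the rate $O(1/k^2)$ in outer iterations. On a set of couplings, however, each outer iteration is itself a transport problem. We ask whether the accelerated rate survives when every pass over the data is counted. The problem is to minimize $g(X\one,X^\top\one)+f(X)$ over nonnegative matrices with $n$ rows and columns in total. Here $g$ is any known closed convex function on pairs of probability vectors. The function $f$ is convex, has a normalized $(\gamma-1)$-H\"older gradient with $1<\gamma\le2$, and depends only on data attached to the nonzero cells of $X$. Let $2\kappa$ be the mass of the smallest vector dominating $\dom g$, so that $\kappa=1$ for the transport polytope. In a streaming model where computation on stored data is free, a randomized inexact Bregman proximal method reaches accuracy $\eps$ in $\widetilde O(\min\{\sqrt\kappa\,\eps^{-1/\gamma},\eps^{-1}\})$ passes while storing $n\,\mathrm{poly}_\gamma(\log n/\eps)$ cells. Thus smooth convex minimization over the transport polytope has rate $\widetilde O(1/k^2)$ in \emph{total} passes. A restriction on the marginals is necessary. For small $\eps$ and $n\ge\eps^{-6}$, there is a polytope of marginals over which minimizing a linear function takes $\Omega(1/\eps)$ passes or $\Omega(n^2\eps^9/\log^5n)$ bits of memory.
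\end{abstract}

\section{Introduction}

Our subject is the convex composite problem
\begin{equation}\label{main}
\min_{X\in\R^{I\times J}_+}~F(X):=g(\A X)+f(X),\qquad \A X:=(X\one,\,X^\top\one),
\end{equation}
where $n:=|I|+|J|$, $f$ is a smooth convex function, and $g$ is a closed convex function whose domain consists of pairs of probability vectors. If $g$ is the indicator of one pair, then \eqref{main} is smooth convex minimization over the transport polytope. An example is quadratically regularized optimal transport (QROT) \cite{BSR}. Other choices of $g$ let the marginals vary, as in Wasserstein projections, barycenters and Wasserstein propagation \cite{SRGB}.

The Bregman proximal gradient method \cite{BBT,LFN} and its accelerated form \cite{HRX} are natural tools for \eqref{main}, but their subproblems have no closed-form solution. Yang and Toh \cite{YT} developed inexact versions with verifiable two-point stopping criteria. For QROT their inertial method has rate $O(1/k^2)$ in outer iterations, each of which calls Sinkhorn's algorithm. They also point out that the proximal parameter tends to zero, so that the subproblems get harder, and in some of their experiments this cancels the gain. Their analysis leaves open whether the \emph{total} effort can have the accelerated rate.

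We measure effort by the number of passes over the data, with memory nearly linear in $n$. A Sinkhorn iteration costs $O(1)$ passes. Even for linear $f$ and fixed marginals, the best published bound without polynomial dependence on $n$ is $\widetilde O(1/\eps)$ \cite{JST,AJJST}, which is the rate $1/k$. Here $\widetilde O$ hides powers of $\log(n/\eps)$.

The answer turns out to depend on how much is known about the marginals. Define
\begin{equation}\label{kappa}
\mu_v:=\sup\{p_v:\bm p\in\dom g\}\quad(v\in I\sqcup J),\qquad \kappa:=\tfrac12\|\bm\mu\|_1\ge1 .
\end{equation}
We have $\kappa=1$ for fixed marginals, and $\kappa\le\kappa_0$ if the admissible marginals have densities at most $\kappa_0$ relative to reference probability vectors.

\subsection{Contributions}

\begin{itemize}[leftmargin=1cm]
\item[\bf 1.] Under Assumption \ref{A} below, we solve \eqref{main} to accuracy $\eps L$ with high probability in
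\[
O\big(\min\{\sqrt\kappa\,\eps^{-1/\gamma},\ \eps^{-1}\}\log^7(n/\eps)\big)
\]
passes, storing $n(\eps^{-1}\log n)^{O_\gamma(1)}$ cells (Theorem \ref{thm-upper}). The constant $L$ bounds both $\|\nabla f(0)\|_\infty$ and the $(\gamma-1)$-H\"older constant of $\nabla f$. No regularity of $g$ is required. For bounded $\kappa$ the rate is $\widetilde O(1/k^\gamma)$. In particular, for $\gamma=2$ the total number of passes has the same power of $\eps$ as the number of outer iterations in \cite{YT}.

\item[\bf 2.] We prove that this acceleration is impossible for general $g$ (Theorem \ref{thm-lower}). For small $\eps$ and $n\ge\eps^{-6}$, we give an explicit polytope of marginals for which $0/1$ linear objectives need more than $1/(20\eps)$ passes or $\Omega(n^2\eps^9/\log^5n)$ bits. So, for $\eps$ no smaller than a small negative power of $n$, the branch $\eps^{-1}$ above is optimal up to logarithms.

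\item[\bf 3.] The upper bound rests on a kernel built from the von Neumann entropy. It controls how a change of dual potentials acts on an optimal plan that the method has not seen. The estimate (Lemma \ref{lem-decay}) tolerates a small arbitrary change in every cost entry, and this is what allows a nonlinear $f$.
\end{itemize}

These are results on information complexity: computation on stored data is not charged. The polynomial in the memory bound has large degree, and we make no claim about running time.

\subsection{Related works}

For linear transport, Assadi et al.\ \cite{AJJST} use $O(\eps^{-1}\log n\log\eps^{-1})$ passes and only $O(n)$ words. For matchings, $O(\eps^{-1}\log n)$ passes are achieved in \cite{AG,Assadi}, and memory $n^{1+1/p}\mathrm{poly}(\log n/\eps)$ reduces this only to $O(p/\eps)$. Interior point methods solve minimum-cost flow in $\widetilde O(\sqrt n)$ passes with $\widetilde O(n^{1.5})$ memory \cite{BSW}. The published lower bounds for approximate matching that we know of are logarithmic in $1/\eps$ \cite{AS,LNNS}. A polynomial lower bound is known for maximum flow with exponentially large capacities \cite{ACK}. We know of no published bound with a power of $1/\eps$ below one, and no polynomial dependence on $n$, for nonlinear $f$ or general $g$.

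Several ingredients are borrowed. Solving a problem on a reweighted sample goes back to Clarkson \cite{Clarkson} and is used in \cite{AG,Assadi}. Perturbing the problem to permit long path-following steps is the idea behind the flow algorithms of M\k{a}dry \cite{Madry} and Liu and Sidford \cite{LS}. We average affine minorants as in \cite{Nesterov}, and our stopping criterion has the two-point form of \cite{YT}. Lemma \ref{lem-decay} combines the Combes--Thomas argument \cite{CT} with measurements of a quantum state along a matching, a device that Kerenidis and de Wolf \cite{KdW} used for locally decodable codes. The lower bound is a reduction from pointer chasing \cite{NW,Yeh}.

\subsection{Organization}

Section \ref{sec2} fixes the model and collects supporting lemmas. Section \ref{sec3} develops and analyzes the method, Section \ref{sec4} proves the lower bound, and Section \ref{sec5} lists what remains open.

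\section{Notation and preliminaries}\label{sec2}

Elements of $V:=I\sqcup J$ are \emph{nodes} and elements of $E:=I\times J$ are \emph{cells}. We assume $n\ge3$. The adjoint of $\A$ is $(\A^*\bm z)_{ij}=z_i+z_j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. Products and functions of arrays indexed by $E$ are entrywise, and $X(E'):=\sum_{e\in E'}X_e$. We write $\D_f(X,Z):=f(X)-f(Z)-\ip{\nabla f(Z)}{X-Z}$.

\begin{assumption}\label{A}
\begin{itemize}[leftmargin=1cm]
\item[\bf A1.] $f:\R^E\to\R$ is convex and differentiable. For known $L>0$ and $\gamma\in(1,2]$,
\[
\|\nabla f(0)\|_\infty\le L,\qquad \|\nabla f(X)-\nabla f(Z)\|_\infty\le L\|X-Z\|_1^{\gamma-1}\quad\forall\,X,Z\in\R^E.
\]
\item[\bf A2.] Each cell carries a \emph{record}. A known rule gives $f(X)$ from $X$ and the records of the cells in the support of $X$.
\item[\bf A3.] $g$ is a known proper closed convex function, and $\dom g$ consists of pairs of probability vectors on $I$ and $J$.
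\end{itemize}
\end{assumption}

By A2, the entry $(\nabla f(X))_e$ is determined by those records and the record of $e$. For QROT, $f(X)=\ip CX+\frac\lambda2\|X\|_F^2$, the record is $C_e$, $\gamma=2$, and $L=\max\{\|C\|_\infty,\lambda\}$. Nonseparable objectives such as $\ip CX+\frac12\|\sum_eX_e\bm a_e\|_2^2$ are also covered. The exponent $\gamma$ enters our rate as the exponent of \cite{YT} enters theirs, but A1 is a different condition. We rescale so that $L=1$, and we fix a minimizer $X^*$ of \eqref{main} with value $F^*$. Then $\A X^*\le\bm\mu$ and $\|X^*\|_1=1$.

\begin{definition}[\textbf{Streaming method}]\label{model}
In one pass, the cells and their records arrive one at a time in an arbitrary order. The method keeps a state, whose size is its memory. The next state is an arbitrary, possibly random, function of the current state and the current cell and record. The output is a function of the final state.
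\end{definition}

The next three lemmas are proved in Appendix \ref{app}.

\begin{lemma}[\textbf{Localization}]\label{lem-loc}
For $\bar X\in\R^E$ and $\delta>0$, let $f_\delta$ be the pointwise maximum of the affine functions $\ell\le f$ with $\ell(\bar X)\ge f(\bar X)-\delta$.
\begin{itemize}
\item[\rm(i)] Every such $\ell$ satisfies $\|\nabla\ell-\nabla f(\bar X)\|_\infty\le2\delta^{1-1/\gamma}$.
\item[\rm(ii)] $f_\delta$ is differentiable. Its tangent at $X$ is the tangent of $f$ at a point of the segment $[\bar X,X]$, and this point is determined by the values of $f$ on the segment.
\item[\rm(iii)] Let $\bar X\ge0$ and $F(\bar X)\le F^*+\delta$. Then $f_\delta(X)+g(\A X)\ge F^*$ for all $X\ge0$. If $X\ge0$ and $f_\delta(X)+g(\A X)\le F^*+\delta/2$, then $F\le F^*+\delta/2$ at some point of $[\bar X,X]$.
\end{itemize}
\end{lemma}

\begin{lemma}[\textbf{Rounding}, after \cite{AWR}]\label{lem-round}
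For $X\ge0$ and a pair $\bm p$ of probability vectors, there is $X'\ge0$ with $\A X'=\bm p$ and $\|X'-X\|_1\le2\|\A X-\bm p\|_1$. It has at most $n$ nonzero cells outside the support of $X$.
\end{lemma}

Let $\Y$ be the set of positive semidefinite $V\times V$ matrices with unit diagonal. For $e=(i,j)$ we write $Y_e=Y_{ij}$, and $\ip WY=\sum_eW_eY_e$ for $W\in\R^E$.

\begin{lemma}[\textbf{Nets}]\label{lem-net}
Let $0<\zeta\le1/2$ and $R\ge1$. The set $\Y$ and the set
\[
\mathcal V_R:=\{\nabla f(Z)+\A^*\bm z:\ Z\ge0,\ \|Z\|_1\le R,\ \|\bm z\|_\infty\le13\}
\]
have $\zeta$-nets in $\|\cdot\|_\infty$ whose cardinalities have logarithm at most $n(R\log n/\zeta)^{O_\gamma(1)}$.
\end{lemma}

We turn to the entropy used in the kernel. Define the probability vector $\bm\nu:=\bm\mu/(4\kappa)+\one/(2n)$. For $Y\in\Y$, put $\rho_Y:=(\sqrt{\nu_v\nu_{v'}}\,Y_{vv'})$ and
\[
\HH(Y):=\tr(\rho_Y\log\rho_Y)-{\textstyle\sum_v}\nu_v\log\nu_v\in[0,\log n].
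\]
This function is convex and vanishes at the identity. For $W\in\R^E_+$, let
\[
\gap(W,Y):=\HH(Y)-\ip WY-\min_{Y'\in\Y}\{\HH(Y')-\ip W{Y'}\}.
\]
The Bregman distance of the von Neumann entropy is $\D(\rho,\sigma):=\tr(\rho\log\rho-\rho\log\sigma-\rho+\sigma)$. For $e=(i,j)$, set
\[
b_e(\rho):=\frac{\rho_{ii}}{2\nu_i}+\frac{\rho_{jj}}{2\nu_j}+\frac{\rho_{ij}}{\sqrt{\nu_i\nu_j}},\qquad\text{so that}\quad b_e(\rho_Y)=1+Y_e .
\]
The following lemma is also proved in Appendix \ref{app}.

\begin{lemma}\label{lem-meas}
For positive semidefinite $\rho,\sigma$, for $Y,Y'\in\Y$ and for $W,W'\in\R^E_+$,
\begin{align}
{\textstyle\sum_e}X^*_e\big(\sqrt{b_e(\rho)}-\sqrt{b_e(\sigma)}\big)^2&\le4\kappa\,\D(\rho,\sigma),\label{meas}\\
\tfrac1{32\kappa}\ip{X^*}{(Y'-Y)^2}&\le\ip{W'-W}{Y'-Y}+2\gap(W,Y)+2\gap(W',Y').\label{mono}
\end{align}
\end{lemma}

The main estimate says that strongly correlated cells of $X^*$ rarely see a large change of potentials, unless the weights $W$ see it too. The part $\beta$ below may be nonzero on every cell and still costs nothing.

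\begin{lemma}[\textbf{Decay of correlations}]\label{lem-decay}
Let $W\in\R_+^E$, $Y\in\Y$ and $\bm z\in\R^V$. Suppose that $\A^*\bm z=\alpha+\beta$ with $\|\beta\|_\infty\le1$ and $\A(W\beta^2)\le\bm\nu$. Then
\[
X^*\big(\{e:\ Y_e\ge\tfrac12,\ |(\A^*\bm z)_e|\ge\log(80n)\}\big)\le160\kappa\big(\gap(W,Y)+2\ip W{\min\{1,\alpha^2\}}\big).
\]
\end{lemma}
\begin{proof}
Let $M(W)$ be the symmetric $V\times V$ matrix with entries $W_{ij}/(2\sqrt{\nu_i\nu_j})$ on the cells and zero elsewhere. Then $\tr(M(W)\rho_Y)=\ip WY$. Let the diagonal matrix $D$ minimize the coercive function $\tr\exp(D+M(W))-\sum_v\nu_vD_{vv}$. The matrix $\bar\rho:=\exp(D+M(W))$ then has diagonal $\bm\nu$. On $\Y$, the function $\D(\rho_Y,\bar\rho)$ differs from $\HH(Y)-\ip WY$ by a constant, and its minimum is zero. Hence $\D(\rho_Y,\bar\rho)=\gap(W,Y)$.

Put $\widetilde W:=W/\cosh(2\alpha)$ and $\sigma:=\exp(D+M(\widetilde W))$. On symmetric matrices with nonnegative off-diagonal entries, both the exponential and the largest eigenvalue are monotone in the entries. Thus $0\le\sigma\le\bar\rho$ entrywise, $\tr\sigma\le1$, and
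\begin{equation}\label{rel}
\D(\rho_Y,\sigma)=\D(\rho_Y,\bar\rho)+\ip{W-\widetilde W}Y+\tr\sigma-1\le\gap(W,Y)+2\ip W{\min\{1,\alpha^2\}}.
\end{equation}

Let $Z$ be diagonal, with entries $z_i$ on $I$ and $-z_j$ on $J$. The symmetric part of $\exp(Z)(D+M(\widetilde W))\exp(-Z)$ is $D+M(\widetilde W\cosh(\alpha+\beta))$. We have
\[
\cosh(\alpha+\beta)\le\cosh(2\alpha)\cosh(2\beta)\le\cosh(2\alpha)(1+3\beta^2).
\]
So the largest eigenvalue of this symmetric part is at most $\log\|\bar\rho\|+3\|M(W\beta^2)\|$. This is at most $3/2$, because $\tr\bar\rho=1$ and because Schur's test with the vector $\sqrt{\bm\nu}$ gives $\|M(W\beta^2)\|\le1/2$. Therefore $\|\exp(Z)\sigma\exp(-Z)\|\le\exp(3/2)$. The $(i,j)$ and $(j,i)$ entries give
\[
\sigma_{ij}\le\exp(3/2-|z_i+z_j|).
\]
Since $\bm\nu\ge\one/(2n)$, every cell in the set of the statement has $b_e(\sigma)\le9/8$ and $b_e(\rho_Y)\ge3/2$. Now use \eqref{meas}, \eqref{rel} and $(\sqrt{3/2}-\sqrt{9/8})^2\ge1/40$.
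\end{proof}

\section{An inexact Bregman proximal method}\label{sec3}

The method runs in stages, each of which halves the error. A stage starts from $\delta\in(0,4]$ and a sparse $\bar X\ge0$ with $F(\bar X)\le F^*+\delta$, whose records are stored. Since $\|\nabla f(\bar X)\|_\infty\le2$, Lemma \ref{lem-loc}(i) gives $\|\nabla f_\delta\|_\infty\le6$. The stage minimizes
\[
G(X):=f_\delta(X)+\bar g(\A X),\qquad \bar g(\bm p):=\min_{\bm p'}\{g(\bm p')+13\|\bm p-\bm p'\|_1\}.
\]
Clearly $G(X^*)\le F^*$. For $X\ge0$, let $\bm p'$ attain $\bar g(\A X)$, and let $X'$ be the rounding of $X$ to $\bm p'$. Lemmas \ref{lem-round} and \ref{lem-loc}(iii) give
\begin{equation}\label{pen}
G(X)\ge f_\delta(X')+g(\A X')+\|\A X-\bm p'\|_1\ge F^*+\|\A X-\bm p'\|_1 .
\end{equation}
In particular,
\begin{equation}\label{excess}
\|(\A X-\bm\mu)_+\|_1\le G(X)-F^*,\qquad \|X\|_1\le1+\tfrac12(G(X)-F^*).
\end{equation}

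\paragraph{Parameters.} Let $c_0$ be a sufficiently large absolute constant, and set
\[
q:=\lceil c_0\log(8n/\delta)\rceil,\quad T:=\frac{16q^3}\delta,\quad
\theta:=\max\Big\{\frac{\delta^{1/\gamma}}{q^6\sqrt\kappa},\ \frac1{2000qT}\Big\},\quad \eta:=\theta^2 .
\]
Let $r_m:=2^m/T$ for $m=0,\dots,h$, where $h\ge0$ is the least integer with $r_h\ge240q\theta$. Then $h+1\le q$, $r_h\le2000q\theta$ and $r_h=O(q^{-3})$. Constants in $O(\cdot)$ do not depend on $c_0$. We use freely that $q$ is large and that $\exp(q)$ exceeds any needed fixed power of $nT$. If $\theta=1/(2000qT)$, the stage is called \emph{plain}. Otherwise it is \emph{accelerated}.

\paragraph{The kernel.} For $s>-r_0$ and $\bm y\in[-1,1]^{h+1}$, define
\[
w_m(s,\bm y):=\exp(3q-4qy_m)\Big(1+\frac s{r_m}\Big)^{-q},\qquad
\varphi:=\sum_{m=0}^hw_m,\qquad u:=-\partial_s\varphi=\sum_{m=0}^h\frac{q\,w_m}{r_m+s}.
\]
Each $w_m$ is log-convex, and $\partial_{y_m}\varphi=-4qw_m$. The function $u(\cdot,\bm y)$ decreases from $+\infty$ to $0$. For $c>0$, let $\underline s(c,\bm y)$ be the solution of $u(s,\bm y)=c$. Since $\log 2^{12}>8$ and $\log8>2$, the definitions give
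\begin{align}
r_m+s\ge2^{12}r_m\ &\Longrightarrow\ w_m(s,\bm y)\le\exp(-q),\label{far}\\
n^{-2}\le c\le9T\ &\Longrightarrow\ -\tfrac78r_0\le\underline s(c,\bm y)\le2^{12}r_h.\label{wall}
\end{align}

An iterate consists of \emph{slacks} $S\in(-r_0,\infty)^E$, matrices $\bm Y=(Y_0,\dots,Y_h)\in\Y^{h+1}$ and a scale $t$. With $\bm Y_e:=(Y_{0,e},\dots,Y_{h,e})$, it determines
\[
W_{m,e}:=w_m(S_e,\bm Y_e),\qquad U_e:=u(S_e,\bm Y_e),\qquad X:=U/t .
\]
A \emph{tangent} of $G$ is an affine minorant that agrees with $G$ at some point. The initial minorant is
\[
\ell_0(X):=f_\delta(0)+\ip{\nabla f_\delta(0)}X+\min g+26(\ip{\one\one^\top}X-1).
\]
It satisfies $\ell_0\le G$, $\nabla\ell_0\ge20$ and $G(0)-\ell_0(0)=52$.

\begin{algorithm}[ht]
\caption{One stage of the inexact Bregman proximal method}\label{alg}
\textbf{Input:} $\bar X$ and $\delta$. Set $t_0=1$, $S^0=\nabla\ell_0$, $Y^0_m=\mathrm{Id}$ for all $m$, and $k=0$.\\
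\textbf{while} $t_k/(1-\theta)\le T$, \textbf{do}
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1}.] Set $t_{k+1}=t_k/(1-\theta)$, and define the caps $c^k_e:=n^{-2}\lceil4n^2U^k_e+1\rceil$.
\item[\textbf{Step 2}.] Find a tangent $\widetilde\ell_k$ of $G$ and $\bm Y^{k+1}\in\Y^{h+1}$ such that the iterate defined by
\[
\ell_{k+1}:=(1-\theta)\ell_k+\theta\widetilde\ell_k,\quad \Delta^k:=\nabla\ell_{k+1}-\nabla\ell_k,\quad
S^{k+1}_e:=\max\{S^k_e+\Delta^k_e,\ \underline s(c^k_e,\bm Y^{k+1}_e)\}
\]
satisfies the stopping criterion
\[
\textbf{(SC)}\qquad G(X^{k+1})-\widetilde\ell_k(X^{k+1})\le\frac\eta{t_{k+1}},\qquad
\sum_{m=0}^h\gap(4qW^{k+1}_m,Y_m^{k+1})\le\eta .
\]
\item[\textbf{Step 3}.] Set $k=k+1$.
\end{itemize}
\textbf{end while}\\
In a plain stage, every $Y^k_m$ is fixed at $\one\one^\top$ and the second part of (SC) is dropped.
\end{algorithm}

By \eqref{far}, the initial iterate has $\|U^0\|_1\le1/64$, and in an accelerated stage it satisfies the second part of (SC). The number $K$ of iterations satisfies $K\theta\le\log T\le q$ and $t_K\ge T/2$. Define
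\[
\pi^k:=S^{k+1}-S^k-\Delta^k\ge0,\qquad \Pi^k:=\sum_{i<k}\pi^i,\qquad\text{so that}\quad S^k=\nabla\ell_k+\Pi^k .
\]
We always have $U^{k+1}\le c^k$, and $U^{k+1}_e=c^k_e\ge4U^k_e$ wherever $\pi^k_e>0$.

\begin{remark}[\textbf{Comments on the step}]
Let $\Phi(S):=\min_{\bm Y}\{\sum_e\varphi(S_e,\bm Y_e)+\sum_m\HH(Y_m)\}$ and $\phi(U):=\Phi^*(-U)$. Without caps and errors, Step 2 is a Bregman proximal step with kernel $\phi$ for the function $t_{k+1}G(U/t_{k+1})+\phi(U)$. The caps ensure that a sample drawn from the present iterate also represents the next one. They are enforced by raising the costs by $\pi^k$. The main task is to show that these increases hardly touch $X^*$.
\end{remark}

\subsection{Meeting the stopping criterion in one pass}

As in the two-point criteria of \cite{YT}, the subgradient is taken at a point other than the iterate. Here that point is a sparse sample of the iterate.

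\begin{proposition}\label{prop-sample}
Suppose that $\|c^k\|_1\le9T$. Draw $N=n(q/\delta)^{C}$ cells independently with probabilities proportional to $c^k$, where $C$ depends only on $\gamma$. With probability at least $1-\exp(-q)$, the sample and the earlier stored cells determine a pair $(\widetilde\ell_k,\bm Y^{k+1})$ satisfying (SC). They also determine $\widehat X\ge0$, supported on the sample, with $G(\widehat X)\le G(X^{k+1})+\eta/t_{k+1}$.
\end{proposition}
\begin{proof}
Write $c=c^k$ and $t'=t_{k+1}$. Let $\Omega$ be the set of sampled cells, and let $\omega_e$ be the multiplicity of $e$ times $\|c\|_1/(Nc_e)$. Define
\[
\varphi_e(s,\bm y):=\min\{\varphi(s',\bm y)+c_e(s'-s):\ s'\ge s,\ s'>-r_0\}.
\]
This function is finite, convex and differentiable. Its gradient is that of $\varphi$ at $s'=\max\{s,\underline s(c_e,\bm y)\}$. Let $G_\Omega$ be the restriction of $G$ to matrices supported in $\Omega$. We solve the convex problem
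\begin{equation}\label{sub}
\min_{Q\in\R^\Omega,\ \bm Y\in\Y^{h+1}}\ \sum_{e\in\Omega}\omega_e\varphi_e\big(S^k_e+\theta(Q_e-(\nabla\ell_k)_e),\bm Y_e\big)+\theta t'G_\Omega^*(Q)+\sum_m\HH(Y_m),
\end{equation}
with $\bm Y$ fixed in a plain stage. A minimizer exists because $G$ is Lipschitz, so that $\dom G^*_\Omega$ is bounded.

Let $U'(Q,\bm Y)$ and $W'_m(Q,\bm Y)$ be the arrays that Step 2 produces when $\nabla\widetilde\ell_k=Q$. At a minimizer, put $\widehat X:=\omega U'/t'$. The optimality conditions say that $Q\in\partial G_\Omega(\widehat X)$ and, in an accelerated stage, that $\gap(4q\omega W'_m,Y_m)=0$ for all $m$. Thus $Q$ is the restriction to $\Omega$ of $\nabla f_\delta(\widehat X)+\A^*\bm z$ for some $\bm z\in\partial\bar g(\A\widehat X)$. We extend $Q$ by this formula and let $\widetilde\ell_k$ be the corresponding tangent of $G$ at $\widehat X$. Both $\widehat X$ and $X^{k+1}$ have $\ell_1$ norm at most $9T$. By Lemma \ref{lem-loc}(ii), the subgradients of $G$ at these two points lie in $\mathcal V_{9T}$.

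We claim that, with the stated probability,
\begin{equation}\label{unif}
|\ip{(\omega-1)U'(Q,\bm Y)}{Q'}|\le\frac\eta2,\qquad
|\ip{(\omega-1)W'_m(Q,\bm Y)}{Y'}|\le\frac\eta{8q^2}
\end{equation}
for all $Q,Q'\in\mathcal V_{9T}$, $\bm Y\in\Y^{h+1}$, $Y'\in\Y$ and $m$.

The ratios $U'_e/c_e$ and $W'_{m,e}/c_e$ lie in $[0,1]$. For the second ratio, use \eqref{far} and $qw_m\le(r_m+s)u$. They are also $O(qT)$-Lipschitz functions of $(Q_e,\bm Y_e)$ in the maximum norm. Indeed, implicit differentiation and \eqref{wall} show that $\underline s$ has Lipschitz constant at most $4(r_h+\underline s)\le1$ in $\bm y$. Moreover, $\log u$ and $\log w_m$ are $O(qT)$-Lipschitz on $s\ge-\frac78r_0$.

Since $\ip\omega c=\|c\|_1\le9T$, it suffices to prove \eqref{unif}, with halved bounds, on nets of mesh $(\delta/q)^{O(1)}$. At a fixed net point, each expression is the average of $N$ independent centered variables bounded by $O(T^2)$. As $1/\eta\le(q/\delta)^{O(1)}$, the claim follows from Hoeffding's inequality, Lemma \ref{lem-net} and a union bound.

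Finally, for $Q'\in\partial G(X^{k+1})$, convexity and \eqref{unif} give
\[
G(X^{k+1})-\widetilde\ell_k(X^{k+1})\le\ip{Q'-Q}{X^{k+1}-\widehat X}\le\eta/t' .
\]
Likewise $G(\widehat X)=\widetilde\ell_k(\widehat X)\le G(X^{k+1})+\eta/t'$. The second inequality in \eqref{unif} bounds each gap in (SC) by $\eta/q$.
\end{proof}

Fix a rule for breaking ties. Then $\bm Y^k$, and the sparse points and node vectors that define $\nabla\ell_k$, are functions of the stored samples. By A2 and Lemma \ref{lem-loc}(ii), the value $c^k_e$ is a function of those samples and the record of $e$. The weights $n^2c^k_e$ are integers, so weighted reservoir sampling draws the $N$ cells in one pass with one extra counter. Only samples and counters need to be kept in the state.

\subsection{Convergence analysis}

In the next three lemmas we assume that (SC) holds through iteration $k$ and that $\|c^i\|_1\le9T$ for $i\le k$. We drop the index $k$ and use a prime for $k+1$. By \eqref{wall}, $r_0+S\ge r_0/8$. Define the scaled error and the dissipation by
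\[
R_k:=t_k(G(X^k)-F^*)\ge0,\qquad \Gamma_k:=5\eta-\ip{\Delta^k}{U^{k+1}-U^k}.
\]

\begin{lemma}\label{lem-basic}
We have $\ip US\le q^2$, and likewise for the next iterate. In an accelerated stage, $S_e\le r_m$ implies $Y_{m,e}\ge1/2$.
\end{lemma}
\begin{proof}
Note that $\ip US\le q\sum_m\sum_{e:S_e\ge0}W_{m,e}$. In a plain stage each of these weights is at most $\exp(-q)$. In an accelerated stage, comparing $Y_m$ with $\one\one^\top$ in the definition of the gap gives
\begin{equation}\label{budget}
4q{\textstyle\sum_e}W_{m,e}(1-Y_{m,e})\le\log n+1 .
\end{equation}
So the cells with $Y_{m,e}\le7/8$ contribute at most $2\log n+2$ at level $m$. The other cells with $S_e\ge0$ have $W_{m,e}\le\exp(-q/2)$. Each level therefore contributes at most $q$. If $S_e\le r_m$ and $Y_{m,e}<1/2$, then $W_{m,e}\ge\exp(q)2^{-q}>1$, which contradicts \eqref{budget}.
\end{proof}

\begin{lemma}[\textbf{Dissipation}]\label{lem-diss}
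Let $\xi_m:=(S'-S)/(r_m+S)$. Then
\[
\Gamma_k\ge\eta+\frac q4\sum_m\ip{W_m}{\min\{1,\xi_m^2\}}+3\ip U\pi+\frac1{32\kappa}\sum_m\ip{X^*}{(Y'_m-Y_m)^2}.
\]
\end{lemma}
\begin{proof}
Since $\Delta=S'-S-\pi$, we have
\[
\Gamma_k=5\eta+\ip{U'-U}\pi+\sum_e\Theta_e+\sum_m4q\ip{W'_m-W_m}{Y'_m-Y_m},
\]
where $\Theta_e:=\ip{\nabla\varphi(\bm x')-\nabla\varphi(\bm x)}{\bm x'-\bm x}$ with $\bm x=(S_e,\bm Y_e)$ and $\bm x'=(S'_e,\bm Y'_e)$. The second term is at least $3\ip U\pi$. The last sum is bounded below by \eqref{mono} and (SC), at a loss of $4\eta$. It vanishes in a plain stage.

Next, $\Theta_e\ge\sum_m\D_{w_m}(\bm x',\bm x)$. The inequality $\exp(a)\ge1+a$ gives
\[
\D_{w_m}(\bm x',\bm x)\ge w_m(\bm x)\,\D_{\log w_m}(\bm x',\bm x)=qW_{m,e}\big(\xi_{m,e}-\log(1+\xi_{m,e})\big).
\]
Finally, $\xi-\log(1+\xi)\ge\frac14\min\{1,\xi^2\}$ for $\xi>-1$.
\end{proof}

\begin{lemma}[\textbf{The cost increases hardly touch $X^*$}]\label{lem-pert}
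We have $T\ip{\pi^k}{X^*}\le\frac14(\Gamma_k/\theta+\theta R_k)$.
\end{lemma}
\begin{proof}
The gradients of $\widetilde\ell_k$ and $\ell_k$ are each the sum of $\A^*\bm z$ with $\|\bm z\|_\infty\le13$ and an array within $2\delta^{1-1/\gamma}$ of $\nabla f(\bar X)$. Hence
\begin{equation}\label{split}
\Delta=\A^*\bm d+\Xi,\qquad \|\Xi\|_\infty\le4\theta\delta^{1-1/\gamma},\qquad \|\Delta\|_\infty\le60\theta .
\end{equation}
If $\pi_e>0$, then $S'_e\le2^{12}r_h$ by \eqref{wall}. Thus $\|\pi\|_\infty=O(q\theta)$. Moreover, such a cell satisfies one of the conditions
\[
\text{(a)}\ \ |Y'_{m,e}-Y_{m,e}|>\frac1{8q}\ \text{ for some }m,\qquad\qquad \text{(b)}\ \ |\Delta_e|>\frac{r_0+S_e}{4q}.
\]
Otherwise $u(S_e+\Delta_e,\bm Y'_e)\le\exp(\frac12)(1-\frac1{4q})^{-q-1}U_e<4U_e$, and the cap would not bind.

In a plain stage (a) is impossible, and so is (b), because $60\theta\le r_0/(32q)$. Then $\pi=0$. So consider an accelerated stage. By Lemma \ref{lem-diss}, the cells satisfying (a) have $X^*$-mass $O(\kappa q^2\Gamma_k)$.

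For (b), put $\chi:=64q^2T\|\Xi\|_\infty$. By \eqref{split} and the choice of $\theta$,
\begin{equation}\label{chi}
\kappa\chi^2=O(q^{-2}).
\end{equation}
A cell satisfying (b) has $S_e<240q\theta\le r_h$. Let $m$ be the least level with $S_e\le r_m$. Then $Y_{m,e}\ge1/2$ by Lemma \ref{lem-basic}, and $r_0+S_e\ge r_m/8$. Since $\|\Xi\|_\infty\le r_0/(64q)$, it follows that $|(\A^*\bm d)_e|\ge r_m/(64q)$. With $\lambda_m:=64q^2/r_m$, the cell therefore belongs to
\[
E_m:=\{e:\ Y_{m,e}\ge\tfrac12,\ |\lambda_m(\A^*\bm d)_e|\ge q\}.
\]

We bound $X^*(E_m)$ by Lemma \ref{lem-decay}. Call a cell \emph{active} if $r_m+S_e<2^{12}r_m$. Put $U_m:=qW_m/(r_m+S)$, so that $\sum_mU_m=U$. On active cells, $qW_m\le2^{12}r_mU_m$. Since $|\lambda_m\Xi|\le2^{-m}\chi$, on these cells we have
\begin{equation}\label{small}
qW_m(\lambda_m\Xi)^2\le2^{12}\chi^2U_m/T .
\end{equation}
Let $E^\circ$ be the set of cells incident to a node $v$ with $(\A X)_v>8\kappa\nu_v$. As $8\kappa\bm\nu\ge2\bm\mu$, the bound \eqref{excess} gives $U(E^\circ)\le2R_k$.

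Set $\beta:=-\lambda_m\Xi$ on the active cells outside $E^\circ$, and $\beta:=0$ elsewhere. Set $\alpha:=\lambda_m\A^*\bm d-\beta$. By \eqref{chi}, \eqref{small} and $U/T\le X$, we have $\|\beta\|_\infty\le1$ and
\[
\A(4qW_m\beta^2)\le2^{17}\chi^2\kappa\,\bm\nu\le\bm\nu .
\]
On active cells, $\alpha=\lambda_m(S'-S)-\lambda_m\pi-\lambda_m\Xi\,\one_{E^\circ}$, where $|\lambda_m(S'-S)|\le2^{18}q^2|\xi_m|$ and $qW_m\lambda_m\le2^{18}q^2U_m$. Using $\min\{1,a^2\}\le a$ for $a=\lambda_m\pi$, we obtain on these cells
\[
qW_m\min\{1,\alpha^2\}=O\big(q^5W_m\min\{1,\xi_m^2\}+q^2U_m\pi+\chi^2T^{-1}U_m\one_{E^\circ}\big).
\]
By \eqref{far}, the inactive cells contribute at most $qn^2\exp(-q)\le\eta/q$ in total.

Apply Lemma \ref{lem-decay} with weights $4qW_m$ and $\bm z=\lambda_m\bm d$, and sum over $m$. Together with (SC), Lemma \ref{lem-diss} and case (a), this yields
\[
X^*(\{e:\pi_e>0\})=O\big(\kappa q^4\Gamma_k+\kappa\chi^2R_k/T\big).
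\]
Multiply by $T\|\pi\|_\infty=O(Tq\theta)$, and use \eqref{chi} and $T\kappa\theta^2=16q^{-9}\delta^{2/\gamma-1}=O(q^{-9})$. We get
\[
T\ip\pi{X^*}=O(q^{-4})\,\Gamma_k/\theta+O(q^{-1})\,\theta R_k,
\]
which proves the lemma because $q$ is large.
\end{proof}

\begin{theorem}[\textbf{Convergence of one stage}]\label{thm-stage}
Let Assumption \ref{A} hold, and suppose that (SC) holds in the first $k\le K$ iterations of Algorithm \ref{alg}. Then $G(X^k)-F^*\le2q^3/t_k$ and $\|c^k\|_1\le9T$.
\end{theorem}
\begin{proof}
If $R_k\le2q^3$, then \eqref{excess} gives $\|U^k\|_1\le T+q^3\le2T$, and hence $\|c^k\|_1\le9T$. We prove $R_k\le2q^3$ by induction, so the preceding lemmas apply to all earlier iterations. Set
\[
a_k:=t_k(G-\ell_k)(X^k),\qquad b_k:=t_k(F^*-\ell_k(0)).
\]
Since $\nabla\ell_k\le S^k$, Lemma \ref{lem-basic} gives
\begin{equation}\label{ab}
a_k-b_k=R_k-\ip{\nabla\ell_k}{U^k}\ge R_k-q^2 .
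\end{equation}
Also $F^*\ge\ell_k(X^*)=\ell_k(0)+\ip{S^k-\Pi^k}{X^*}$ and $S^k>-1/T$. Therefore
\begin{equation}\label{b}
b_k\ge-1-T\ip{\Pi^k}{X^*}.
\end{equation}

Let $\Lambda:=\widetilde\ell_k-\ell_k$, an affine function with gradient $\Delta^k/\theta$. By (SC), $a_{k+1}\le(1-\theta)t_{k+1}\Lambda(X^{k+1})+\eta$. Moreover,
\[
t_{k+1}\Lambda(X^{k+1})=t_k\Lambda(X^k)+(t_{k+1}-t_k)\Lambda(0)+\theta^{-1}\ip{\Delta^k}{U^{k+1}-U^k}.
\]
Here $t_k\Lambda(X^k)\le a_k$, because $\widetilde\ell_k\le G$. Also, $(1-\theta)(t_{k+1}-t_k)\Lambda(0)=b_k-(1-\theta)b_{k+1}$. Using $\Gamma_k\ge0$, $\eta=\theta^2$ and \eqref{ab}, we obtain
\[
a_{k+1}+(1-\theta)b_{k+1}\le a_k+(1-\theta)b_k-\theta R_k-\frac{\Gamma_k}{2\theta}+\theta(q^2+6).
\]
By Lemma \ref{lem-pert}, the quantity
\[
\Psi_k:=a_k+(1-\theta)b_k+2T\ip{\Pi^k}{X^*}
\]
thus increases by at most $\theta(q^2+6)$ per iteration. We have $\Psi_0\le105$ and $K\theta\le q$. Finally, \eqref{ab} and \eqref{b} give
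\[
R_k\le\Psi_k+q^2+2\le105+q(q^2+6)+q^2+2\le2q^3 .\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Pass complexity}]\label{thm-upper}
Let Assumption \ref{A} hold, and let $0<\eps\le1/2$. There is a randomized streaming method that, with probability at least $1-1/n$, returns $X\ge0$ with $F(X)-F^*\le\eps L$. It makes
\[
O\big(\min\{\sqrt\kappa\,\eps^{-1/\gamma},\ \eps^{-1}\}\log^7(n/\eps)\big)
\]
passes. Its state consists of $n(\eps^{-1}\log n)^{O_\gamma(1)}$ cells with their records, and counters of $O(\log(n/\eps))$ bits.
\end{theorem}
\begin{proof}
Start from a plan $\bar X$ with at most $n$ nonzero cells whose marginals minimize $g$, and read its records. Since $f$ is $2$-Lipschitz on the simplex, $F(\bar X)\le F^*+4$. Run stages with $\delta=4,2,1,\dots$ as long as $\delta>\eps$, keeping all samples. Stop with failure if some $\|c^k\|_1$ exceeds $9T$.

By Proposition \ref{prop-sample} and Theorem \ref{thm-stage}, a stage fails with probability at most $K\exp(-q)\le\delta/(8n)$. Otherwise its last sparse point satisfies
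\[
G(\widehat X)-F^*\le(2q^3+\eta)/t_K\le\delta/2 .
\]
Round $\widehat X$ to $X'$ as in \eqref{pen}, and read the at most $n$ new records in one pass. By Lemma \ref{lem-loc}(iii), a minimizer of $F$ on $[\bar X,X']$ has error at most $\delta/2$. It is the input of the next stage.

A stage takes at most $q/\theta+1$ passes and stores at most $KN+n$ cells. The pass counts grow at least geometrically, and the failure probabilities sum to at most $1/n$.
\end{proof}

\section{A lower bound for free marginals}\label{sec4}

We now show that some restriction on the marginals is needed for acceleration. The hard instances minimize an average of transport costs between unknown distributions placed at the vertices of a layered graph. This is the form of Wasserstein propagation \cite{SRGB}.

We use Yehudayoff's theorem on pointer chasing \cite{Yeh}. Two players hold independent uniformly random maps $\tau_1,\tau_2:[N]\to[N]$. Write $\tau_k=\tau_1$ for odd $k$ and $\tau_k=\tau_2$ for even $k$. Put $\sigma_0=1$ and $\sigma_k=\tau_k(\sigma_{k-1})$. \emph{A deterministic protocol with at most $K-2$ messages that finds the parity of $\sigma_K$ with error probability at most $1/3$ must send $\Omega(N/K)-O(K\log N)$ bits.}

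\begin{theorem}[\textbf{No acceleration in general}]\label{thm-lower}
There is an absolute constant $c>0$ with the following property. Let $0<\eps\le c$ and $n\ge\eps^{-6}$. There is an explicit polytope $\mathcal M$ of pairs of probability vectors, on $n$ nodes in total, for which the following holds. Suppose that, for every $C\in\{0,1\}^E$, a randomized streaming method solves
\begin{equation}\label{hard}
\min\{\ip CX:\ X\ge0,\ \A X\in\mathcal M\}
\end{equation}
to accuracy $\eps$ with probability at least $3/4$. The output may be either a feasible plan or an estimate of the optimal value. Then the method makes more than $1/(20\eps)$ passes or uses at least $c\,n^2\eps^9/\log^5n$ bits of memory.
\end{theorem}
\begin{proof}
\textit{Hash functions.} Let $K:=\lfloor1/(9\eps)\rfloor$, $M:=\lceil4\log_2n\rceil$ and $H:=2KM$. Let $p$ be the largest prime with $2KH^2p\le n$. Since $K\le n^{1/6}$ and $n$ is large, we have $p=\Theta(n/(K^3M^2))$ and $p\ge H$. Put $D:=\lfloor p/H\rfloor$ and $N:=pD$. Identify $[N]$ with $\mathbb F_p\times\{0,\dots,D-1\}$, and define
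\[
h_a(x,y):=x+ay\in\mathbb F_p,\qquad 0\le a<H .
\]
Each $h_a$ is $D$-to-one, and two distinct points agree under at most one $h_a$.

For a map $\tau$, a point $\sigma$ and indices $a,b$, let
\[
Z_{a,b}(\tau,\sigma):=\{h_b(\tau(\sigma')):\ \sigma'\ne\sigma,\ h_a(\sigma')=h_a(\sigma)\}.
\]
Call $\tau$ \emph{good} if, for all $\sigma$, $b$ and $x\in\mathbb F_p$, the element $x$ lies in $Z_{a,b}(\tau,\sigma)$ for at most $M$ indices $a$. For fixed $\sigma$, the points $\sigma'$ that occur for different $a$ are distinct, and there are at most $HD\le p$ of them. For random $\tau$, their values $h_b(\tau(\sigma'))$ are independent and uniform. So a given triple $(\sigma,b,x)$ violates the condition with probability at most $1/M!\le p^{-4}$. There are at most $p^3$ triples. Hence $\tau_1$ and $\tau_2$ are both good with probability at least $1-2/p$.

\textit{The instance.} Rows and columns are both indexed by $(k,a,b,x)$, where $1\le k\le K$, $0\le a,b<H$ and $x\in\mathbb F_p$. Any remaining nodes have mass zero. The polytope $\mathcal M$ consists of the marginals obtained as follows. Choose probability vectors $P_{k,a}$ on $\mathbb F_p$ for $0\le k\le K$ and $0\le a<H$, and give
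\[
\text{row }(k,a,b,x)\text{ the mass }\frac{P_{k-1,a}(x)}{KH^2},\qquad
\text{column }(k,a,b,x)\text{ the mass }\frac{P_{k,b}(x)}{KH^2}.
\]
This polytope does not depend on the maps.

At level $1$, only $\sigma_0$ is \emph{admissible}. At level $K$, a point $\sigma$ is admissible if $\tau_K(\sigma)$ is even. At the other levels every point is admissible. For each $\sigma$ admissible at level $k$ and all $a,b$, the cell joining row $(k,a,b,h_a(\sigma))$ to column $(k,a,b,h_b(\tau_k(\sigma)))$ has cost $0$. All other cells have cost $1$.

\textit{The gap.} If $\sigma_K$ is even, take $P_{k,a}$ to be the point mass at $h_a(\sigma_k)$. The optimal value is then $0$.

Suppose that $\sigma_K$ is odd and both maps are good. Take a feasible $X$ with associated vectors $P_{k,a}$. Let $v_k/K$ be the cost paid in the rows of level $k$, and set
\[
m_k:=\frac1H\sum_aP_{k,a}(h_a(\sigma_k))\quad(0\le k<K),\qquad m_K:=0 .
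\]
At level $1$, only the rows $(1,a,b,h_a(\sigma_0))$ contain a cell of cost $0$. Thus $1-m_0\le v_1$.

At level $k$, the rows $(k,a,b,h_a(\sigma_{k-1}))$ have total mass $m_{k-1}/K$. They can send mass at no cost to two kinds of columns.
\begin{itemize}
\item If $k<K$, there are the columns $(k,a,b,h_b(\sigma_k))$, of total mass $m_k/K$. For $k=K$ this option is absent, because $\sigma_{K-1}$ is not admissible.
\item There are the columns $(k,a,b,x)$ with $x\in Z_{a,b}(\tau_k,\sigma_{k-1})$. Since $\tau_k$ is good, their total mass is at most $(KH^2)^{-1}\sum_b\sum_xMP_{k,b}(x)=M/(KH)$.
\end{itemize}
Therefore $m_{k-1}\le m_k+M/H+v_k$. Summing over $k$ gives $1\le\frac12+2\sum_kv_k$. Hence
\[
\ip CX\ge\frac1{4K}>2\eps .
\]

\textit{The protocol.} The holder of $\tau_k$ knows all rows of level $k$. Stream the rows of the first player and then those of the second. A method with at most $1/(20\eps)$ passes and $s$ bits gives a protocol with at most $1/(10\eps)$ messages of $s$ bits, after which both players know the output.

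An estimate of the optimal value reveals the parity of $\sigma_K$. If the output is a plan, each player announces whether its cost in that player's rows exceeds $\eps$, and these two bits reveal the parity. For small $\eps$ there are at most $K-2$ messages. The error probability is at most $1/4+2/p\le1/3$, and we may fix the randomness.

By the cited theorem, $Ks\ge\Omega(N/K)-O(K\log N)$. Now $N=\Theta(n^2/(K^7M^5))$ and $K\le n^{1/6}$, so the second term is negligible. It follows that $s=\Omega(n^2/(K^9M^5))$.
\end{proof}

\begin{remark}[\textbf{Comments on the two bounds}]
Problem \eqref{hard} satisfies Assumption \ref{A} with $L=1$, $\gamma=2$ and $\kappa=p$. Take $\eps=n^{-c'}$ with a small constant $c'>0$. The memory in Theorem \ref{thm-upper} is then below the threshold in Theorem \ref{thm-lower}. With that memory, the pass complexity of \eqref{main} for unrestricted $g$ is $\eps^{-1}$ up to logarithms. For $\gamma=2$ and bounded $\kappa$, it is $\widetilde O(\eps^{-1/2})$.
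\end{remark}

\section{Concluding remarks}\label{sec5}

When passes are counted and computation is free, smooth convex optimization over couplings admits the accelerated rate if the admissible marginals are dominated by a known vector of bounded mass. Without such a bound, the unaccelerated rate is optimal up to logarithms, in the range of parameters described above.

We have not shown that $\sqrt\kappa\,\eps^{-1/\gamma}$ is optimal for bounded or moderate $\kappa$. For QROT, our bound depends on the regularization parameter through $L$, and we do not know whether this can be avoided. The subproblem \eqref{sub} involves $n\times n$ semidefinite variables and a large sample, so a practical version would need further ideas. We report no numerical experiments.

\begin{appendices}
\section{Proofs of supporting lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem-loc}}

(i) Compare $\ell$ with $f$ at the point obtained by adding $s$ to entry $e$ of $\bar X$. By A1, $s(\nabla\ell-\nabla f(\bar X))_e\le\delta+|s|^\gamma$. Take $s=\pm\delta^{1/\gamma}$.

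(ii) By (i), the affine functions in question form a compact convex set. So it suffices to show that the maximizer at $X$ is unique and of the stated form. If $\D_f(\bar X,X)\le\delta$, the maximum is $f(X)$, and only the tangent of $f$ at $X$ attains it.

Otherwise choose $\lambda\in(0,1)$ such that $X_\lambda:=(1-\lambda)\bar X+\lambda X$ satisfies $\D_f(\bar X,X_\lambda)=\delta$. Let $\ell$ be the tangent of $f$ at $X_\lambda$. Any competitor $\ell'$ has $\ell'(\bar X)\ge\ell(\bar X)$ and $\ell'(X_\lambda)\le\ell(X_\lambda)$. Hence $\ell'(X)\le\ell(X)$. Equality forces $\ell'(X_\lambda)=f(X_\lambda)$, and therefore $\ell'=\ell$.

(iii) Let $\ell^*$ be the tangent of $f$ at $X^*$. By optimality, $\ell^*(X)+g(\A X)\ge F^*$ for all $X\ge0$. At $\bar X$ this gives $\ell^*(\bar X)\ge f(\bar X)-\delta$. So $f_\delta\ge\ell^*$, which proves the first claim. For the second claim, take $X$ itself if $\D_f(\bar X,X)\le\delta$. Otherwise, with $\lambda$ and $\ell$ as in (ii),
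\[
F(X_\lambda)=\ell(X_\lambda)+g(\A X_\lambda)\le(1-\lambda)(F(\bar X)-\delta)+\lambda(f_\delta(X)+g(\A X))\le F^*+\delta/2 .
\]

\subsection{Proof of Lemma \ref{lem-round}}

Scale down the rows whose sums exceed their targets, and then do the same for the columns. The removed mass is at most the total row excess plus the total column excess of $X$. The mass now missing is at most the total row deficit plus the total column excess of $X$. Both quantities are at most $\|\A X-\bm p\|_1$. Add a plan for the missing marginals by the northwest corner rule, which uses at most $n$ cells.

\subsection{Proof of Lemma \ref{lem-net}}

It suffices to construct nets of mesh $O(\zeta)$, not necessarily inside the sets, and then to rescale $\zeta$.

A matrix in $\Y$ is the Gram matrix of $n$ unit vectors. By the Johnson--Lindenstrauss lemma \cite{JL}, its entries are within $\zeta$ of the inner products of vectors of norm at most $2$ in dimension $d=O(\zeta^{-2}\log n)$. Round their coordinates to multiples of $\zeta/d$.

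For $\mathcal V_R$, round $\bm z$ to a grid and treat $Z$ by Maurey's empirical method \cite{Pisier}. Write $Z$ as the mean of a random matrix that is either zero or has the single nonzero entry $R$. Let $Z_1,\dots,Z_M$ be independent copies, with average $\widehat Z$. The partial sums $Z+M^{-1}\sum_{i\le l}(Z_i-Z)$ form a martingale with steps of $\ell_1$ norm at most $2R/M$. By A1,
\[
\mathbb E\,\D_f(\widehat Z,Z)=\mathbb Ef(\widehat Z)-f(Z)\le(2R)^\gamma M^{1-\gamma}=:\delta'.
\]
Choose a realization with $\D_f(\widehat Z,Z)\le\delta'$. Lemma \ref{lem-loc}(i), applied at $\widehat Z$ to the tangent at $Z$, gives $\|\nabla f(Z)-\nabla f(\widehat Z)\|_\infty\le2(\delta')^{1-1/\gamma}$. This is at most $\zeta$ for some $M=(R/\zeta)^{O_\gamma(1)}$. There are at most $n^{2M}$ possible values of $\widehat Z$.

\subsection{Proof of Lemma \ref{lem-meas}}

We use the monotonicity of relative entropy \cite{Lindblad}. If positive semidefinite matrices $M_a$ sum to the identity, then
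\[
\D(\rho,\sigma)\ge\sum_a\big(x_a\log(x_a/y_a)-x_a+y_a\big),\qquad x_a=\tr(M_a\rho),\quad y_a=\tr(M_a\sigma).
\]
Each summand is at least $(\sqrt{x_a}-\sqrt{y_a})^2$.

For $e=(i,j)$, let $\bm v_e\in\R^V$ have the entries $\nu_i^{-1/2}$ at $i$ and $\nu_j^{-1/2}$ at $j$, and zeros elsewhere. Put $M_e:=X^*_e\bm v_e\bm v_e^\top/(8\kappa)$. Then
\[
{\textstyle\sum_e}M_e\preceq\mathrm{Diag}\big((\A X^*)_v/(4\kappa\nu_v)\big)\preceq\mathrm{Id},
\]
so one more matrix completes the family. Since $\tr(M_e\rho)=X^*_eb_e(\rho)/(4\kappa)$, we obtain \eqref{meas}.

Now let $\bar Y:=(Y+Y')/2$. Since $0\le1+Y_e\le2$ on $\Y$, \eqref{meas} gives $\ip{X^*}{(Y-\bar Y)^2}\le32\kappa\D(\rho_Y,\rho_{\bar Y})$, and likewise for $Y'$. Adding the two inequalities,
\[
\tfrac1{64\kappa}\ip{X^*}{(Y'-Y)^2}\le\D(\rho_Y,\rho_{\bar Y})+\D(\rho_{Y'},\rho_{\bar Y})=\HH(Y)+\HH(Y')-2\HH(\bar Y).
\]
Compare $Y$ and $Y'$ with $\bar Y$ in the definitions of their gaps. This bounds the right-hand side by $\frac12\ip{W'-W}{Y'-Y}+\gap(W,Y)+\gap(W',Y')$, which proves \eqref{mono}.
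\end{appendices}

\end{document}
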